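\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pol}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}

\title{Nearly Lossless Reshaping of Convex Quadratic Feasible Sets\\ with LICQ at All Strictly Feasible States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
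This paper reshapes a state-dependent feasible set, given by $n_c$ convex quadratic constraints on $n\ge2$ control inputs, into a smaller polytope that satisfies the linear independence constraint qualification (LICQ) at every one of its points. This is achieved at every state where the original set has an interior point, and it is impossible at the other states. We assume continuous data, no identically zero constraint, and a continuous feasible input $u_s$ that is interior whenever the interior is nonempty. Written relative to $u_s$, the polytope has smooth coefficients. It retains every input within distance $R$ of $u_s$ that is feasible with margin $\varepsilon R$. It has at most $C^{n_c}\varepsilon^{-(n-1)/2}$ constraints, where $C$ depends only on $n$, and the exponent of $\varepsilon$ is optimal. If the original constraints are affine, then $C^{n_c}$ constraints suffice for every $\varepsilon$. The constraint matrix depends on the state, which is necessary for both counts. By comparison, the reshaping theorem of Wu, Liu, Hong, Jiang and Chai gives LICQ only where at most $n$ constraints are active, and does not bound the loss of feasible inputs. The resulting quadratic-program-based (QP-based) controller is locally Lipschitz whenever $u_s$ is.
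\end{abstract}

\section{Introduction}

Many constrained controllers compute their input by projecting a desired input onto a state-dependent convex set. Safety filters based on control barrier functions are the best-known instance \citep{Ames2017}. Such a projection need not be Lipschitz in the state, even when the data are smooth and strictly feasible \citep{Robinson1982}. The usual remedy is to assume LICQ, which makes the multipliers unique and the solution locally Lipschitz \citep{Hager1979,Mestres2025}. The designer, however, has little control over whether the constraints of a given plant satisfy it.

One response is to replace the feasible set by a better-behaved subset. \citet{Wu2023} do so for affine constraints, using a polytope with a constant constraint matrix. \citet{Agrawal2025} use a ball around a known feasible input, which turns the QP into a second-order cone program. \citet{Ong2026} avoid optimization and select a weighted centroid for several classes of affine constraints. The closest work, and our starting point, is \citet{Wu2025}. Their Theorem~1 treats convex quadratic constraints with nowhere vanishing gradients. It gives a polytope that contains a given feasible input, lies in the original set, and satisfies LICQ at the points where at most $n$ constraints are active, $n$ being the number of inputs. The remaining points do occur: Example~\ref{ex:one} shows that their polytope can violate LICQ even when the original set is a single half-space. Their theorem also does not say how much of the original set is kept.

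At one fixed state, both issues are settled by classical results. A convex body of unit diameter is within $\varepsilon$ of a polytope with $O(\varepsilon^{-(n-1)/2})$ facets \citep{Dudley1974}; see also \citet{Bronshtein1975} and \citet{Arya2022}. A generic perturbation of that polytope satisfies LICQ. The difficulty is to make these choices continuously in the state, because a continuous family of polytopes cannot change its combinatorial type without violating LICQ. A single type must therefore serve a whole connected region of states. Approximation by polytopes with a common normal fan is classical \citep[Section~2.4]{Schneider2014}, and \citet{Houska2026} show that suitably chosen fixed configuration templates approximate convex bodies to any accuracy. Fixed normals are expensive, however. They require at least a constant times $\varepsilon^{-(n-1)}$ constraints, even for one rotating half-space.

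This paper lets the normals move while the combinatorial type stays fixed. For convex quadratic constraints satisfying Assumption~\ref{ass} below, we obtain LICQ at every feasible point at every strictly feasible state, together with an arbitrarily small loss in a prescribed operating range. The gradients of the constraints may vanish, so ellipsoidal input bounds are covered. For fixed $n$ and $n_c$, the number of constraints is $O(\varepsilon^{-(n-1)/2})$. This order is already needed for one fixed ball with no constraint qualification imposed. For affine constraints, the number does not depend on $\varepsilon$ at all. The main tool is a subdivision of fixed combinatorial type that can follow an arbitrary moving hyperplane with any desired precision.

\medskip
\noindent{\bfseries Preliminaries and Notations.}

We write $|\cdot|$ for the Euclidean norm and $\B$ for the closed unit ball of $\R^n$. The letters $C,C_1,C_2,c$ denote positive constants that depend only on $n$; $C$ and $c$ may change between occurrences. Smooth means $C^\infty$. The support function of a compact convex set $K$ is $h_K(w)=\max_{u\in K}w^Tu$. If $0\in\inte K$, its gauge is $\gamma(u)=\min\{t\ge0:u\in tK\}$. A system $Au\le b$ satisfies LICQ at a feasible point if the rows of $A$ that are active there are linearly independent.

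The normal fan of a full-dimensional polytope is the collection of normal cones of its faces. A barycentric subdivision of it is formed by choosing one vector in the relative interior of each nonzero cone, and taking the cones generated by these vectors along chains of cones. We use the following standard facts.
\begin{itemize}
\item[(F1)] Every barycentric subdivision of the normal fan of a polytope is again the normal fan of a polytope. Indeed, it is a sequence of stellar subdivisions, and each is realized on the polar polytope by adding a vertex on the chosen ray just beyond the boundary \citep{Ewald1974}.
\item[(F2)] Let the uniform distribution on a convex body $K\subset\R^n$ have mean $z$ and covariance $\Sigma$, and put $T=\sqrt{(n+2)/n}\,\Sigma^{1/2}$. Then $z+T\B\subseteq K\subseteq z+nT\B$ \citep[Theorem~4.1]{Kannan1995}.
\item[(F3)] A continuous map on an open subset of a Euclidean space can be approximated by a smooth map within any positive continuous tolerance \citep[Theorem~6.21]{Lee2013}.
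\item[(F4)] A continuous map on an open set that agrees at each point with one of finitely many smooth maps is locally Lipschitz \citep{Hager1979,Scholtes2012}.
\end{itemize}

\section{Problem Formulation}

Consider a plant $\dot x=f(x,u)$ whose state lies in an open set $\X\subseteq\R^{n_x}$ and whose input is $u\in\R^n$, $n\ge2$. The admissible inputs are
\begin{align}
\U(x)&=\{u\in\R^n:g_i(x,u)\le0,\ i=1,\dots,n_c\},\label{eq:U}\\
g_i(x,u)&=\tfrac12u^TP_i(x)u+q_i^T(x)u+r_i(x).\label{eq:g}
\end{align}
Here $n_c\ge1$, the functions $P_i,q_i,r_i$ are continuous, and each $P_i(x)$ is symmetric positive semidefinite. The set of \emph{strictly feasible states} is
\[
\X^\circ=\{x\in\X:\inte\U(x)\ne\emptyset\}.
\]

\begin{assumption}\label{ass}
None of the functions $g_i(x,\cdot)$, $x\in\X$, vanishes identically on a nonempty open set. There is a continuous map $u_s:\X\to\R^n$ such that $u_s(x)\in\U(x)$ for all $x\in\X$ and $u_s(x)\in\inte\U(x)$ for all $x\in\X^\circ$.
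\end{assumption}

For \eqref{eq:g}, the first part only excludes the zero polynomial. It is weaker than the nonvanishing-gradient condition of \citet{Wu2025}. A convex function is constant near a local maximum, so this part gives
\begin{equation}\label{eq:int}
\inte\U(x)=\{u:g_i(x,u)<0,\ i=1,\dots,n_c\}.
\end{equation}
In particular, $\X^\circ$ is open.

\begin{remark}\label{rem:us}
Theorem~1 of \citet{Wu2025} is a statement about each state separately, and does not ask $u_s$ to be continuous or interior. A continuous feasible input must exist if there is to be any continuous controller with values in $\U(x)$. Under the first part of Assumption~\ref{ass}, every such input can be made interior on $\X^\circ$ by an arbitrarily small smooth correction; see Appendix~\ref{app:main}. If $\X^\circ=\X$, a smooth $u_s$ always exists, by the partition-of-unity argument of \citet{Artstein1983}.
\end{remark}

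Fix an operating radius $R>0$ and an accuracy $\varepsilon\in(0,1/2]$. The inputs to be retained are
\begin{equation}\label{eq:Ueps}
\U_\varepsilon(x)=\{u:|u-u_s(x)|\le R,\ u+\varepsilon R\,\B\subseteq\U(x)\}.
\end{equation}
We look for a reshaped feasible set with $n_l$ rows,
\begin{equation}\label{eq:UL}
\U_L(x)=\{u\in\R^n:A_L(x)(u-u_s(x))\le b_L(x)\},
\end{equation}
such that:
\begin{itemize}
\item $\{u_s(x)\}\cup\U_\varepsilon(x)\subseteq\U_L(x)\subseteq\U(x)$ for all $x\in\X$;
\item LICQ holds at every point of $\U_L(x)$ for all $x\in\X^\circ$;
\item $A_L$ and $b_L$ are smooth, and $n_l$ grows as slowly as possible as $\varepsilon\to0$.
\end{itemize}
For a primary control input $u_c\in\R^n$, the original and reshaped controllers are
\begin{equation}\label{eq:QP}
\rho(x,u_c)=\argmin_{u\in\U(x)}|u-u_c|^2,\qquad
\rho_L(x,u_c)=\argmin_{u\in\U_L(x)}|u-u_c|^2.
\end{equation}

The next example shows that the existing technique does not meet the second requirement.

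\begin{example}\label{ex:one}
Let $\X=\R^n\setminus\{0\}$, $e=x/|x|$, $u_s=0$ and
\begin{equation}\label{eq:half}
\U(x)=\{u:e^Tu\le1/2\}.
\end{equation}
\citet{Wu2025} choose constants $c_A\in(0,1)$ and $k_\phi>0$, and unit rows $a_j^T$ for which $I(e)=\{j:a_j^Te\ge c_A\}$ always has at least $n$ elements. Their reshaped constraints for \eqref{eq:half} are
\[
a_j^Tu\le\tfrac12\max\{a_j^Te,c_A\}+k_\phi\max\{c_A-a_j^Te,0\}.
\]
The point $u=e/2$ is feasible, and its active set is $I(e)$. We have $I(e')\subseteq I(e)$ for $e'$ near $e$. If $I(e)$ always had exactly $n$ elements, it would be locally constant, and hence constant on the sphere. This is impossible because $I(e)\cap I(-e)=\emptyset$. So, for every permitted choice of rows, LICQ fails at some feasible point at some state.
\end{example}

\section{The Reshaping Technique}

We first express the gauge of the feasible set, up to a small error, as the maximum of a few piecewise linear functions. We then merge these functions on a subdivision whose combinatorial type does not depend on the state. Finally, we pass to support functions to obtain a polytope with LICQ.

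\subsection{Piecewise Linear Representation of the Original Feasible Set}

A \emph{moving fan} consists of a finite abstract simplicial complex $G$ with vertex set $V$ and continuous maps $a_v:\X\to\R^n$, $v\in V$, such that for every $x\in\X$:
\begin{itemize}
\item[(a)] for each $\sigma\in G$, the vectors $a_v(x)$, $v\in\sigma$, are linearly independent;
\item[(b)] the cones $\cone(\sigma)$ that they generate cover $\R^n$, and $\cone(\sigma)\cap\cone(\tau)=\cone(\sigma\cap\tau)$;
\item[(c)] these cones form the normal fan of a polytope.
\end{itemize}
We denote the moving fan by $G$ too, and its number of maximal faces by $|G|$. The argument $x$ is often omitted.

A continuous function $\phi(x,u)$ is \emph{$G$-linear} if it is linear in $u$ on each cone. It is determined by the values $\phi(x,a_v(x))$, which may be any continuous functions of $x$. Write $\phi(u)=\ell_\sigma^Tu$ on the cone of a maximal face $\sigma$. We call $\phi$ \emph{strictly convex on $G$} if
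\begin{equation}\label{eq:strict}
\ell_\sigma^Ta_v<\phi(a_v)\qquad\text{for all maximal $\sigma$ and all $v\notin\sigma$.}
\end{equation}
In that case $\phi(u)=\max_\sigma\ell_\sigma^Tu$, so $\phi$ is the support function of
\begin{equation}\label{eq:poly}
\{u:a_v^Tu\le\phi(a_v),\ v\in V\}=\conv\{\ell_\sigma:\sigma\text{ maximal}\}.
\end{equation}
\emph{The system in \eqref{eq:poly} satisfies LICQ at every feasible point.} Indeed, write the point as a convex combination of the $\ell_\sigma$, and pick $\sigma$ with positive weight. By \eqref{eq:strict}, every active index belongs to $\sigma$, and (a) applies.

We call $G$-linear functions $\phi_1,\dots,\phi_m$ \emph{admissible} if there is $\mu>0$ such that, for all $x$, all $j$ and all $u\ne0$,
\begin{equation}\label{eq:adm}
\phi_j(x,u)\ge\max_k\phi_k(x,u)-\mu|u|\quad\Longrightarrow\quad\phi_j(x,\cdot)\text{ is convex near }u.
\end{equation}
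Convex functions are always admissible. The extra freedom in \eqref{eq:adm} lets one function carry many well-separated facets, so that $m$ need not grow with the accuracy.

\begin{proposition}\label{prop:rep}
Let $B_i:\X\to\R^{n\times n}$ and $c_i:\X\to\R^n$, $i=1,\dots,N$, be continuous. Suppose that
\[
\K(x)=\{u:|B_i(x)u|^2+c_i^T(x)u-1\le0,\ i=1,\dots,N\}
\]
satisfies $\B\subseteq\K(x)\subseteq n\B$ for all $x$, and let $\gamma(x,\cdot)$ be its gauge. For every $\delta\in(0,1)$ there are a moving fan $G$ and admissible $G$-linear functions $\phi_1,\dots,\phi_m$ with the following properties:
\begin{itemize}
\item \textbf{Accuracy:} $|\max_j\phi_j-\gamma|\le\delta\gamma$.
\item \textbf{Size:} $m\le CN$ and $|G|\le C\delta^{-(n-1)/2}$.
\item \textbf{Affine constraints:} If all $B_i$ vanish identically, one can take $m=N$ and $|G|=2^n$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:rep}.

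\subsection{Merging Constraints on a Subdivision of Fixed Type}\label{sec:merge}

The maximum of two $G$-linear functions has a crease where their half-difference $d$ vanishes. Cutting $G$ along that crease gives a fan whose type changes whenever some $d(a_v)$ changes sign. We avoid this by cutting along the creases of all sign patterns at once.

Let $w_v:\X\to(0,\infty)$, $v\in V$, be continuous weights. For $s\in\{-1,1\}^V$, let $d^s$ be the $G$-linear function with $d^s(a_v)=s_vw_v$. Let $\R_+^\sigma\subset\R^V$ be the cone of nonnegative vectors supported on $\sigma$. The map
\begin{equation}\label{eq:chart}
\lambda\longmapsto\sum_{v\in V}\lambda_v\,\frac{a_v(x)}{w_v(x)}
\end{equation}
is a bijection from $\bigcup_{\sigma\in G}\R_+^\sigma$ onto $\R^n$, and it is linear on each $\R_+^\sigma$. In these coordinates,
\[
d^s=\sum_{v\in V}s_v\lambda_v,
\]
which involves neither the state nor the weights. Cut the cones $\R_+^\sigma$ by all the hyperplanes $\sum_vs_v\lambda_v=0$, fix one barycentric subdivision of the result, and transport it by \eqref{eq:chart}. We call the outcome the \emph{sign subdivision} $G[w]$.

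Its combinatorial type is constant, and every $|d^s|$ is $G[w]$-linear. If $w_v$ is a positive approximation of $|d(a_v)|$, then at each state some $d^s$ is close to $d$. Averaging over $s$, as in unbiased randomized rounding, makes the choice continuous in the state. This leads to the following result.

\begin{proposition}\label{prop:merge}
Let $G$ be a moving fan, let $\phi_1,\dots,\phi_m$ be admissible $G$-linear functions, and let $\delta:\X\to(0,\infty)$ be continuous. There are a moving fan $G'$ and a $G'$-linear function $\Phi$, strictly convex on $G'$, with the following properties:
\begin{itemize}
\item \textbf{Accuracy:} $0<\Phi(x,u)-\max_j\phi_j(x,u)\le\delta(x)|u|$ for all $x\in\X$ and $u\ne0$.
\item \textbf{Size:} $|G'|\le C^{m-1}|G|$, whatever $\delta$ is.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:merge}.

\subsection{Assembling the Reshaped Feasible Set}

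The two propositions give a simplicial polytope of fixed type close to the relevant part of $\U(x)$. A second use of Proposition~\ref{prop:merge}, now for support functions, adds the point $u_s(x)$ and produces a polytope of the form \eqref{eq:poly}. This gives the main result.

\begin{theorem}\label{thm:main}
Let the feasible set \eqref{eq:U}--\eqref{eq:g} satisfy Assumption~\ref{ass}, and let $R>0$ and $\varepsilon\in(0,1/2]$. There are smooth maps $A_L:\X\to\R^{n_l\times n}$ and $b_L:\X\to\R_+^{n_l}$ for which \eqref{eq:UL} is a polytope with the following properties:
\begin{itemize}
\item \textbf{Feasibility, constraint satisfaction and retention:} For every $x\in\X$,
\begin{equation}\label{eq:sandwich}
\{u_s(x)\}\cup\U_\varepsilon(x)\subseteq\U_L(x)\subseteq\U(x).
\end{equation}
\item \textbf{LICQ:} For every $x\in\X^\circ$, LICQ holds at every point of $\U_L(x)$. For $x\notin\X^\circ$, we have $b_L(x)=0$ and $\U_L(x)=\{u_s(x)\}$.
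\item \textbf{Number of rows:} With $C$ depending only on $n$,
\begin{equation}\label{eq:count}
n_l\le C^{n_c}\,\varepsilon^{-(n-1)/2}.
\end{equation}
If all $P_i$ vanish identically, then $n_l\le C^{n_c}$ for every $\varepsilon$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

The bounds do not depend on the state dimension, on the size or regularity of the data, or on a margin of strict feasibility. At states outside $\X^\circ$, all $n_l>n$ rows are active. Hence the restricted form of LICQ in \citet[Theorem~1]{Wu2025} also holds at every state.

The next theorem describes the resulting controller, including its behavior across the states where $\U(x)$ loses its interior.

\begin{theorem}\label{thm:control}
Under the hypotheses of Theorem~\ref{thm:main}, let $\U_L$ be the set constructed in its proof. The controller $\rho_L$ in \eqref{eq:QP} has the following properties:
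\begin{itemize}
\item \textbf{An upper bound:} $|\rho_L(x,u_c)|\le|u_s(x)|+|u_c|$.
\item \textbf{Regularity:} If $u_s$ is locally Lipschitz, then $\rho_L$ is locally Lipschitz on $\X\times\R^n$. For $x\in\X^\circ$, the Lagrange multiplier of the QP is unique.
\item \textbf{Small loss:} If $u_c\in\U_\varepsilon(x)$, then $\rho_L(x,u_c)=u_c$. If $|u_c-u_s(x)|\le R$ and $u_s(x)+r\B\subseteq\U(x)$ for some $r\ge\varepsilon R$, then
\[
|\rho_L(x,u_c)-u_c|\le|\rho(x,u_c)-u_c|+\varepsilon R^2/r.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:control}.

\subsection{Sharpness and Constant Constraint Matrices}

The following theorem shows which parts of Theorem~\ref{thm:main} cannot be improved, and what remains true if the matrix must be constant. Its lower bounds are standard covering arguments. Its last item adapts the classical use of a common normal fan \citep[Section~2.4]{Schneider2014}.

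\begin{theorem}\label{thm:sharp}
The following statements hold, with $R=1$ and $u_s=0$ in the examples.
\begin{itemize}
\item \textbf{Strict feasibility is necessary:} If $x\notin\X^\circ$, no system of linear inequalities whose solution set lies in $\U(x)$ satisfies LICQ at any feasible point.
\item \textbf{The interior condition on $u_s$ cannot be dropped:} For $\U=\{u\in\R^3:|u_1|\le u_3,\ |u_2|\le u_3\}$ and small $\varepsilon$, every polyhedron satisfying \eqref{eq:sandwich} violates LICQ at $u_s$.
\item \textbf{The exponent is optimal:} For $\U=\B$, every polyhedron satisfying \eqref{eq:sandwich} has at least $c\,\varepsilon^{-(n-1)/2}$ rows.
\item \textbf{A constant matrix needs more rows:} For the half-space \eqref{eq:half}, every constant $A_L$ for which \eqref{eq:sandwich} can be met at all states has at least $c\,\varepsilon^{-(n-1)}$ rows.
\item \textbf{A constant matrix is possible:} Apart from the number of rows, all conclusions of Theorem~\ref{thm:main} can be achieved with a constant $A_L$ that depends only on $n$ and $\varepsilon$. This holds for all continuous $g_i$ that are convex in $u$ and satisfy Assumption~\ref{ass}.
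\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}.

\section{An Analytical Example}

A small example shows why perturbing the given constraints is not enough, and how a fixed number of rows can serve every accuracy. Let $\X=(-1/2,1/2)$, $u_s=0$ and
\[
\U(x)=\{u\in\R^3:\ u_3\pm u_1\le1+x,\quad u_3\pm u_2\le1-x,\quad -u_3\le1\}.
\]
The top of this set is an edge at height $1-|x|$. At $x=0$ the edge collapses to a point with four active constraints, and it then reappears in the perpendicular direction.

The determinant of the $4\times4$ augmented matrix of the first four constraints is a nonzero multiple of $x$. After any sufficiently small continuous perturbation of the coefficients, it still vanishes at some state near $0$. There the four planes meet at a feasible point near $(0,0,1)$, so LICQ still fails.

Now take $\eta\in(0,1/2]$ and add the row
\[
u_3\le1-w(x),\qquad w(x)=\sqrt{x^2+\eta^2}.
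\]
Like the weights in Section~\ref{sec:merge}, $w$ is a positive approximation of an absolute value. Since $|x|<w(x)<1$, at most one row is active from each of the three pairs with normals $(\pm1,0,1)$, $(0,\pm1,1)$ and $(0,0,\pm1)$. Any such selection is linearly independent. Moreover, $u+\eta\B\subseteq\U(x)$ implies $u_3\le1-|x|-\eta\le1-w(x)$. Six smooth rows therefore give LICQ everywhere and retain all inputs with margin $\eta$, however small $\eta$ is.

\section{Conclusion}

Under Assumption~\ref{ass}, convex quadratic constraints can be replaced by affine ones that satisfy LICQ at every feasible point at every strictly feasible state, with an arbitrarily small loss in a prescribed operating range. For fixed $n$ and $n_c$, the number of rows has the optimal order $\varepsilon^{-(n-1)/2}$. It is bounded independently of $\varepsilon$ when the original constraints are affine. The factor $C^{n_c}$ produced by the proof is large. We do not claim that it is optimal, or that the construction is ready for real-time use. Reducing this factor is a natural next step.

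\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:rep}}\label{app:rep}

If all $B_i$ vanish, then $\gamma(u)=\max_ic_i^Tu$. We take the fan of orthants and $\phi_i(u)=c_i^Tu$.

In general, write $\hat g_i(u)=|B_iu|^2+c_i^Tu-1$. For a unit vector $u$, the inequalities $\hat g_i(\pm u)\le0$ give $|B_iu|^2+|c_i^Tu|\le1$. Hence $B_i$ and $c_i$ have norm at most $1$. Let $\omega\in(0,1]$ be a mesh size, to be chosen below.

\medskip\noindent
\textbf{The fan.} Put $J=\lceil2n^{3/2}/\omega\rceil$. Consider the hyperplanes $u_i=(j/J)u_k$, for $i\ne k$ and integers $|j|\le J$. There are $M\le CJ$ of them, and they cut $\R^n$ into the normal fan of a zonotope. Let $G$ be a barycentric subdivision of this fan. By (F1), it is a moving fan with constant vectors $a_v$.

A maximal cone of $G$ corresponds to a full chain of cones of the arrangement. The linear spans along the chain are determined by an ordered choice of $n-1$ hyperplanes. Given the spans, each successive cone can be chosen in at most two ways. Thus
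\[
|G|\le2^nM^{n-1}\le C\omega^{-(n-1)}.
\]

On each cone, one coordinate $u_k$ has the largest modulus and a constant sign, and each ratio $u_i/u_k$ varies by at most $1/J$. Unit vectors in the same cone are therefore within $\sqrt n/J\le\omega/(2n)$ of each other. Let $u\in\partial\K\cap\cone(\sigma)$. For $v\in\sigma$, let $p_v$ be the positive multiple of $a_v$ with $(p_v-u)^Tu=0$. Since $|u|\le n$, we obtain
\begin{equation}\label{eq:pv}
|p_v-u|\le\omega,\qquad u=\sum_{v\in\sigma}\lambda_vp_v,\qquad\lambda_v\ge0,\qquad\sum_{v\in\sigma}\lambda_v=1.
\end{equation}

\medskip\noindent
\textbf{The functions.} For $z\in\R^n$, define the linear function
\[
L_{i,z}(u)=\frac{c_i^Tu+2z^TB_iu}{1+|z|^2}.
\]
Its coefficient vector is Lipschitz in $z$, with an absolute constant. Expanding the square gives
\begin{equation}\label{eq:identity}
1-L_{i,z}(u)=\frac{|B_iu-z|^2-\hat g_i(u)}{1+|z|^2}.
\end{equation}
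Let $Z=\omega\mathbb Z^n\cap2n\B$. Split $Z$ into its nonempty classes $Z_\kappa$ modulo $D\omega\mathbb Z^n$, where the integer $D$ is chosen below. Let $\phi_{i,\kappa}$ be the $G$-linear function with
\[
\phi_{i,\kappa}(a_v)=\max_{z\in Z_\kappa}L_{i,z}(a_v),\qquad v\in V.
\]
These values are continuous in $x$, and there are $m\le D^nN$ functions. Put $\phi=\max_{i,\kappa}\phi_{i,\kappa}$.

\medskip\noindent
\textbf{Accuracy.} By homogeneity, it suffices to consider $u\in\partial\K$, where $\gamma(u)=1$. Fix such a $u$ and a pair $(i,\kappa)$. Put
\[
z_0=B_iu,\qquad\Delta_z=1-L_{i,z}(u),\qquad\alpha(p)=1+L_{i,z_0}(p-u).
\]
Since $\hat g_i(u)\le0$, identity \eqref{eq:identity} gives
\begin{equation}\label{eq:gap}
\Delta_z\ge\frac{|z-z_0|^2}{1+4n^2},\qquad z\in Z.
\end{equation}
For $z\in Z$ and $|p-u|\le\omega$, it follows that
\begin{equation}\label{eq:key}
|L_{i,z}(p)-\alpha(p)+\Delta_z|=|(L_{i,z}-L_{i,z_0})(p-u)|\le C\omega|z-z_0|\le\tfrac12\Delta_z+C_1\omega^2.
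\end{equation}
Here $C_1$ does not depend on $D$, and we may take $C_1\ge n$.

Let $\Delta=\min_{z\in Z_\kappa}\Delta_z$, attained at $z_*$. By \eqref{eq:pv},
\[
\phi_{i,\kappa}(u)=\sum_v\lambda_v\max_{z\in Z_\kappa}L_{i,z}(p_v),\qquad\sum_v\lambda_v\alpha(p_v)=1.
\]
Taking $z=z_*$ gives a lower bound, and \eqref{eq:key} gives an upper bound:
\begin{equation}\label{eq:twosided}
1-\Delta\le\phi_{i,\kappa}(u)\le1-\tfrac12\Delta+C_1\omega^2.
\end{equation}
Some constraint $i$ is active at $u$. Since $|B_iu|\le n$, a point $z\in\omega\mathbb Z^n$ nearest to $B_iu$ lies in $Z$. By \eqref{eq:identity}, it has $\Delta_z\le n\omega^2/4$. Therefore $|\phi(u)-1|\le C_1\omega^2$. The choice $\omega=\sqrt{\delta/C_1}$ gives the stated accuracy and the bound on $|G|$.

\medskip\noindent
\textbf{Admissibility.} Take $\mu=\omega^2$, and suppose that $\phi_{i,\kappa}(u)\ge\phi(u)-\mu|u|$ with $u\in\partial\K$. Then $\phi_{i,\kappa}(u)\ge1-2C_1\omega^2$, so \eqref{eq:twosided} gives $\Delta\le6C_1\omega^2$.

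Let $\cone(\sigma)$ be any cone containing $u$, let $v\in\sigma$, and let $z$ maximize $L_{i,z}(p_v)$ over $Z_\kappa$. Applying \eqref{eq:key} to $z$ and $z_*$ yields
\[
-\tfrac12\Delta_z+C_1\omega^2\ge L_{i,z}(p_v)-\alpha(p_v)\ge L_{i,z_*}(p_v)-\alpha(p_v)\ge-\tfrac32\Delta-C_1\omega^2.
\]
Hence $\Delta_z\le22C_1\omega^2$. By \eqref{eq:gap}, both $z$ and $z_*$ are within $C_2\omega$ of $z_0$, where $C_2^2=22C_1(1+4n^2)$.

Fix an integer $D>2C_2$ depending only on $n$. Distinct points of $Z_\kappa$ are at least $D\omega$ apart, so $z=z_*$. Thus $\phi_{i,\kappa}=L_{i,z_*}$ on every cone containing $u$, and these cones cover a neighborhood of $u$. This proves \eqref{eq:adm}, with $m\le CN$. \qed

\subsection{Proof of Proposition~\ref{prop:merge}}\label{app:merge}

\noindent
\textbf{A convexifying function.} Every moving fan $G$ has a $G$-linear function $\psi$ with the following property at each state:
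\begin{equation}\label{eq:psi}
\psi(a_v)>1\text{ for all }v,\quad\text{and }\psi+e\text{ is strictly convex on $G$ whenever }\max_v|e(a_v)|\le1.
\end{equation}
Here $e$ ranges over the functions that are linear on each cone. At one state, take a large multiple of the support function of the polytope in (c), translated to have the origin in its interior. It suffices to test the values $e(a_v)=\pm1$. So \eqref{eq:psi} is a finite system of strict affine inequalities in the values $\psi(a_v)$, with coefficients continuous in $x$. The same values therefore work at nearby states, and a partition of unity gives a global $\psi$. Note that $|e|\le\psi$ everywhere for each $e$ in \eqref{eq:psi}.

\medskip\noindent
\textbf{The sign subdivision is a moving fan.} Properties (a) and (b) for $G[w]$, and the continuity of its generators, follow from \eqref{eq:chart}. For (c), fix $x$, put $\Lambda=\max_vw_v$, and consider
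\[
\psi+\sum_s\bigl(\Lambda\psi+|d^s|\bigr)=\psi+\sum_s\max\{\Lambda\psi+d^s,\Lambda\psi-d^s\}.
\]
Every summand is convex by \eqref{eq:psi}. The sum is therefore linear on a convex cone exactly when $\psi$ and all the $|d^s|$ are linear there. Its maximal domains of linearity are thus the maximal cones of $G$ cut by the sets $\{d^s=0\}$. This cut fan is the normal fan of the polytope whose support function is the sum, and (F1) gives (c).

The cuts inside $\R_+^\sigma$ depend only on the at most $n$ signs $s_v$, $v\in\sigma$. Hence
\begin{equation}\label{eq:growth}
|G[w]|\le C|G|.
\end{equation}

\medskip\noindent
\textbf{The recursion.} Put $\phi=\max_j\phi_j$ and $\theta(x)=\min\{\mu,\delta(x)\}/(3m)$. Start from $G_1=G$ and $F_1=\phi_1$. Given $G_k$, choose $\psi_k$ as in \eqref{eq:psi} and set
\[
\eta_k(x)=\theta(x)\Big/\max_{|u|=1}\psi_k(x,u).
\]
This function is continuous, and $0<\eta_k\psi_k(u)\le\theta|u|$ for $u\ne0$.

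For $k<m$, let $a_v$ be the generators of $G_k$ and define
\[
d=\tfrac12(F_k-\phi_{k+1}),\qquad w_v=\max\{|d(a_v)|,\eta_k/2\},\qquad G_{k+1}=G_k[w].
\]
Let the signs $s_v$ be independent, with $\E s_v=d(a_v)/w_v$. Each expectation below is a finite sum with weights continuous in $x$. Only sign patterns of positive probability are considered.

Put $e^s=d^s-d$, so that $\E e^s=0$. If $|d(a_v)|\ge\eta_k/2$, then $s_v$ is deterministic and $e^s(a_v)=0$. Otherwise $|e^s(a_v)|\le\eta_k$. By \eqref{eq:psi},
\begin{equation}\label{eq:es}
|e^s(u)|\le\theta|u|,\qquad\text{and}\qquad\eta_k\psi_k\pm e^s\text{ are convex.}
\end{equation}
Define
\begin{equation}\label{eq:F}
F_{k+1}=\tfrac12(F_k+\phi_{k+1})+\E|d^s|=\E\max\{F_k+e^s,\ \phi_{k+1}-e^s\}.
\end{equation}
The first expression shows that $F_{k+1}$ is $G_{k+1}$-linear. The second, together with Jensen's inequality and \eqref{eq:es}, gives
\begin{equation}\label{eq:Fbound}
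0\le F_{k+1}-\max\{F_k,\phi_{k+1}\}\le\theta|u|.
\end{equation}
In particular, $\phi\le F_m\le\phi+(m-1)\theta|u|$.

\medskip\noindent
\textbf{Convexity.} Let $\Psi_k=\sum_{j<k}\eta_j\psi_j$, which is convex and $G_k$-linear. Fix $x$. We claim that, for every unit vector $u$,
\begin{equation}\label{eq:claim}
F_k(u)\ge\phi(u)-\mu+3(k-1)\theta\quad\Longrightarrow\quad F_k+\Psi_k\text{ is convex near }u.
\end{equation}
For $k=1$ this is \eqref{eq:adm}. Assume it for $k$, and let $F_{k+1}(u)\ge\phi(u)-\mu+3k\theta$.

Suppose first that $|d(u)|\le\theta$. By \eqref{eq:Fbound}, both $F_k(u)$ and $\phi_{k+1}(u)$ are at least $F_{k+1}(u)-3\theta$. The induction hypothesis and \eqref{eq:adm} show that $F_k+\Psi_k$ and $\phi_{k+1}+\Psi_k$ are convex near $u$. By \eqref{eq:es}, so is
\[
F_{k+1}+\Psi_{k+1}=\E\max\bigl\{(F_k+\Psi_k)+(\eta_k\psi_k+e^s),\ (\phi_{k+1}+\Psi_k)+(\eta_k\psi_k-e^s)\bigr\}.
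\]

Suppose next that $|d(u)|>\theta$. By \eqref{eq:es}, every $d^s$ has the sign of $d$ near $u$. Since $\E d^s=d$, we get $\E|d^s|=|d|$ there. So, near $u$, the function $F_{k+1}$ equals whichever of $F_k$ and $\phi_{k+1}$ is larger at $u$. The induction hypothesis or \eqref{eq:adm} applies to that function, and again $F_{k+1}+\Psi_{k+1}$ is convex near $u$. This proves \eqref{eq:claim}.

Since $F_m\ge\phi$ and $3(m-1)\theta\le\mu$, the function $F_m+\Psi_m$ is convex near every nonzero point. It is therefore convex on every line that misses the origin. As $n\ge2$, continuity makes it convex on $\R^n$.

Take $G'=G_m$ and $\Phi=F_m+\Psi_m+\eta_m\psi_m$. The last term makes $\Phi$ strictly convex on $G'$. For $u\ne0$,
\[
0<\Phi-\phi\le(2m-1)\theta|u|\le\delta|u|.
\]
The size bound follows from \eqref{eq:growth}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent
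\textbf{A cutoff construction.} Suppose that $\X^\circ$ is the union of countably many open balls $O_j$, and that a constant scalar or vector $v_j$ is given for each $j$. Choose smooth functions $\chi_j\ge0$ that are positive exactly on $O_j$. After multiplying them by sufficiently small positive constants, the series below converge uniformly together with all their derivatives, and
\begin{equation}\label{eq:cutoff}
\sum_j\chi_j\le1,\qquad\sum_j\chi_jv_j\text{ is smooth on $\X$ and vanishes outside $\X^\circ$.}
\end{equation}
The second sum can also be made uniformly as small as desired.

This justifies the correction in Remark~\ref{rem:us}. Given any continuous feasible $u_s$, use \eqref{eq:int} to choose $O_j$ and $v_j$ with $u_s(x)+v_j\in\inte\U(x)$ on $O_j$. Then $u_s+\sum_j\chi_jv_j$ is a countable convex combination of feasible points. On $\X^\circ$ it gives positive weight to an interior point, so it is interior.

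\medskip\noindent
\textbf{An auxiliary convex body.} Replacing $g_i(x,u)$ by $g_i(x,u_s(x)+Ru)$, we may assume that $u_s=0$ and $R=1$. The vector $b_L$ is multiplied by $R$ at the end. The sets $\U_\varepsilon(x)\subseteq\B$ have a closed graph over $\X$, because the $g_i$ are continuous. Hence
\[
\X_\varepsilon=\{x\in\X:\U_\varepsilon(x)\ne\emptyset\}
\]
is closed in $\X$. It is contained in $\X^\circ$. Let $\beta(x)$ be the distance from $x$ to $\X_\varepsilon$, with $\beta=1$ if that set is empty. Define
\[
\K(x)=\{u\in[-2,2]^n:g_i(x,u)\le\beta(x),\ i=1,\dots,n_c\}.
\]
At every state, the origin satisfies all $N=n_c+2n$ constraints of $\K(x)$ strictly. This is clear when $\beta(x)>0$, and otherwise it follows from Assumption~\ref{ass} and \eqref{eq:int}. Consequently $\K(x)$ is a convex body that is continuous in $x$ for the Hausdorff distance, and all its constraints are strict in its interior. Moreover,
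\begin{equation}\label{eq:K}
\U_\varepsilon(x)+\varepsilon\B\subseteq\K(x)\subseteq\U(x)\qquad\text{for }x\in\X_\varepsilon.
\end{equation}

\medskip\noindent
\textbf{A simplicial polytope of fixed type.} The mean and covariance of $\K(x)$ are continuous in $x$. By (F2), a continuous affine change of coordinates gives $\B\subseteq\K(x)\subseteq n\B$. Divide each constraint function by minus its value at the new origin, and take the positive semidefinite square root of its quadratic part. The constraints now have the form required in Proposition~\ref{prop:rep}, and affine constraints remain affine.

Put $\delta=\varepsilon/(12\sqrt n)$. Apply Proposition~\ref{prop:rep} with accuracy $\delta$, and then Proposition~\ref{prop:merge} with tolerance $\delta/n$. Since $|u|\le n\gamma(u)$, we obtain a moving fan $G'$ and a function $\Phi$, strictly convex on $G'$, with
\[
(1-\delta)\gamma(u)<\Phi(u)\le(1+2\delta)\gamma(u),\qquad u\ne0.
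\]
The polytope $\Q=\{u:\Phi(u)\le1-\delta\}$ therefore satisfies $(1-3\delta)\K\subseteq\Q\subseteq\inte\K$. By strict convexity, it is simplicial with boundary complex $G'$. Its vertices $(1-\delta)a_v/\Phi(a_v)$ are continuous in $x$.

Now undo the affine change of coordinates. The diameter of $\K$ is at most $4\sqrt n$, so $\K\subseteq\Q+\varepsilon\B$. Comparing support functions with \eqref{eq:K}, we obtain for all $x\in\X$
\begin{equation}\label{eq:Q}
\U_\varepsilon(x)\subseteq\Q(x)\subseteq\inte\K(x).
\end{equation}

\medskip\noindent
\textbf{A polytope with LICQ.} The outer unit normals $\nu_\sigma(x)$ of the facets of $\Q(x)$ are continuous. For a nonempty face $\tau\in G'$, the sum of $\nu_\sigma$ over the maximal faces $\sigma\supseteq\tau$ lies in the relative interior of the normal cone of $\tau$. These sums define a barycentric subdivision $G''$ of the normal fan of $\Q$. Its abstract complex consists of the chains of nonempty faces of $G'$, so it does not depend on $x$. By (F1), $G''$ is a moving fan, and $|G''|=n!\,|G'|$.

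The functions $h_\Q$ and $0$ are convex and $G''$-linear. Apply Proposition~\ref{prop:merge} to them with the tolerance
\[
\tfrac12\min_{|w|=1}\bigl(h_{\K(x)}(w)-\max\{h_{\Q(x)}(w),0\}\bigr).
\]
This tolerance is continuous, and it is positive by \eqref{eq:Q} and $0\in\inte\K(x)$. We obtain a moving fan $G'''$ and a function $H$, strictly convex on $G'''$, such that
\[
\max\{h_\Q,0\}<H<h_\K\qquad\text{away from the origin.}
\]
Let $A(x)$ have the generators $a_v^T$ of $G'''$ as rows, and let $b(x)$ have the entries $H(a_v)$. By \eqref{eq:poly}, \eqref{eq:K} and \eqref{eq:Q}, the set $\Pol=\{u:Au\le b\}$ has the following properties at each state:
\begin{itemize}
\item[(P1)] $b>0$, $\Pol$ is bounded, and LICQ holds at every point of $\Pol$;
\item[(P2)] $Au<b$ for all $u\in\U_\varepsilon(x)$;
\item[(P3)] if $x\in\X_\varepsilon$, then $g_i(x,u)<0$ for all $i$ and all $u\in\Pol$.
\end{itemize}

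\medskip\noindent
\textbf{Number of rows.} Let $G$ and $m\le C(n_c+2n)$ be given by Proposition~\ref{prop:rep}. Then
\[
n_l\le n|G'''|\le C|G'|\le C^m|G|.
\]
Since $n_c\ge1$ and $|G|\le C\varepsilon^{-(n-1)/2}$, this gives \eqref{eq:count} after enlarging $C$. In the affine case $|G|=2^n$, so $n_l\le C^{n_c}$.

\medskip\noindent
\textbf{Smoothness.} The set of triples $(x,A,b)$ satisfying (P1)--(P3) is open. Indeed, $\Pol$ is bounded exactly when $\min_{|u|=1}\max_j[Au]_j>0$. This condition is open, and it bounds all nearby polytopes uniformly. Suppose that LICQ, (P2) or (P3) fails along a sequence of triples converging to one that satisfies (P1)--(P3). Pass to a subsequence along which the indices witnessing the failure are fixed and the witnessing points converge. Linear dependence is a closed condition, and $\X_\varepsilon$ and the graph of $\U_\varepsilon$ are closed. The same property thus fails in the limit, which is a contradiction.

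By (F3), we may therefore replace $A(x)$ and $b(x)$ by smooth maps that still satisfy (P1)--(P3).

\medskip\noindent
\textbf{Feasibility, retention and LICQ.} For each $x$, the set $T(x)=\{t\in[0,1]:t\Pol(x)\subseteq\U(x)\}$ is a closed interval containing $0$. On $\X^\circ$ we have $g_i(x,0)<0$. Hence $\X^\circ$ is a countable union of open balls $O_j$, each with a constant $t_j>0$ that belongs to $T(x)$ for all $x\in O_j$. By \eqref{eq:cutoff}, the function $\bar t=\sum_j\chi_jt_j$ is smooth, belongs to $T(x)$, and is positive exactly on $\X^\circ$.

The set $O=\{x:\Pol(x)\subseteq\inte\U(x)\}$ is open by \eqref{eq:int}, and $\X_\varepsilon\subseteq O\subseteq\X^\circ$ by (P3). Choose a smooth $\chi:\X\to[0,1]$ that equals $1$ on $\X_\varepsilon$ and $0$ outside $O$. Put
\begin{equation}\label{eq:final}
t=\chi+(1-\chi)\bar t,\qquad A_L=A,\qquad b_L=t\,b.
\end{equation}
Then $\U_L(x)=t(x)\Pol(x)$. This also holds when $t(x)=0$, since $\Pol(x)$ is bounded.

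We have $t(x)\in T(x)$ everywhere and $t=1$ on $\X_\varepsilon$. Together with (P2), this proves \eqref{eq:sandwich}. On $\X^\circ$ we have $t>0$, so (P1) gives LICQ at every point of $\U_L(x)$. Outside $\X^\circ$ we have $t=0$ and $\U_L(x)=\{0\}$. \qed

\subsection{Proof of Theorem~\ref{thm:control}}\label{app:control}

\noindent
\textbf{An upper bound.} We argue as in \citet{Wu2025}. Since $u_s(x)\in\U_L(x)$, we have $|\rho_L(x,0)|\le|u_s(x)|$. Projection onto a convex set is nonexpansive, so $|\rho_L(x,u_c)-\rho_L(x,0)|\le|u_c|$.

\medskip\noindent
\textbf{Regularity.} Uniqueness of the multiplier follows from LICQ. Use the notation of \eqref{eq:final}, with the factor $R$ absorbed into $b$. Let $\pi(x,w)$ be the projection of $w$ onto $t(x)\Pol(x)$, so that
\[
\rho_L(x,u_c)=u_s(x)+\pi(x,u_c-u_s(x)).
\]
It suffices to prove that $\pi$ is locally Lipschitz. By (P1), the set $t(x)\Pol(x)$ is continuous in $x$ for the Hausdorff distance. Hence $\pi$ is continuous.

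Fix $x_0\in\X$. Let $\mathcal I$ be the family of all subsets of active sets of points of $\Pol(x_0)$. By compactness, for $x$ near $x_0$ every active set of $\Pol(x)$ belongs to $\mathcal I$. By (P1), the row submatrices $A_I(x)$, $I\in\mathcal I$, have full row rank near $x_0$. The maps
\[
\pi_I(x,w)=w-A_I^T(A_IA_I^T)^{-1}\bigl(A_Iw-t(x)b_I\bigr),\qquad I\in\mathcal I,
\]
with $\pi_\emptyset(x,w)=w$, are therefore smooth there.

If $t(x)>0$, the optimality conditions give $\pi=\pi_I$, where $I$ is the active set of the projection. If $t(x)=0$, then $\pi=0=\pi_I$ for the active set $I$ of any vertex of $\Pol(x_0)$, because $A_I$ is then invertible. Now (F4) applies.

\medskip\noindent
\textbf{Small loss.} The first claim follows from \eqref{eq:sandwich}. For the second, write $\rho=\rho(x,u_c)$. Nonexpansiveness gives $|\rho-u_s|\le R$. Put
\[
\tilde u=\rho+\frac{\varepsilon R}{r}(u_s-\rho).
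\]
By convexity, $\tilde u+\varepsilon R\B\subseteq\U(x)$. Thus $\tilde u\in\U_\varepsilon(x)\subseteq\U_L(x)$, and
\[
|\rho_L(x,u_c)-u_c|\le|\tilde u-u_c|\le|\rho-u_c|+\varepsilon R^2/r.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\noindent
\textbf{Strict feasibility is necessary.} If the active rows $A_I$ at a feasible point are linearly independent, there is a vector $w$ with $A_Iw<0$. A short step along $w$ makes all the inequalities strict. The polyhedron then has an interior point, so $x\in\X^\circ$.

\medskip\noindent
\textbf{The interior condition on $u_s$ cannot be dropped.} Suppose that LICQ holds at $0$. The cone generated by $\U_L$ is then defined by at most three inequalities. It lies in $\U$ and contains $\U_\varepsilon$. Its section at $u_3=1/2$ is therefore a triangle that lies in a unit square and contains a square of side $1-2\sqrt2\,\varepsilon$. A triangle in a unit square has area at most $1/2$, so this is impossible for small $\varepsilon$.

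\medskip\noindent
\textbf{The exponent is optimal.} Discard zero rows and write the others as $a_j^Tu\le b_j$ with $|a_j|=1$. Since $\U_\varepsilon=(1-\varepsilon)\B$, we have $b_j\ge1-\varepsilon$. A unit vector $e$ is not interior to $\U_L$, so $a_j^Te\ge1-\varepsilon$ for some $j$. The balls of radius $\sqrt{2\varepsilon}$ around the $a_j$ thus cover the unit sphere. Comparing surface areas gives $n_l\ge c\,\varepsilon^{-(n-1)/2}$.

\medskip\noindent
\textbf{A constant matrix needs more rows.} Fix a unit vector $e$ and take $x=e$. The point $(\frac12+\varepsilon)e$ violates some normalized row $a^Tu\le b$. That row holds at $(\frac12-\varepsilon)e+w$ for all $w\perp e$ with $|w|\le\frac12$, since these points lie in $\U_\varepsilon(x)$. Hence
\[
|a-(a^Te)e|<4\varepsilon\,a^Te.
\]
Every direction is therefore within angle $4\varepsilon$ of a row, which gives $n_l\ge c\,\varepsilon^{-(n-1)}$.

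\medskip\noindent
\textbf{A constant matrix is possible.} Normalize to $u_s=0$ and $R=1$. Both \eqref{eq:int} and the closedness of the graph of $\U_\varepsilon$ hold for the stated class of constraints. Let
\[
Z=\frac{\varepsilon}{4\sqrt n}\,\mathbb Z^n\cap2\B,\qquad\Pol_S=\conv(S\cup\{0\})\quad\text{for }S\subseteq Z.
\]
Let $G$ be a barycentric subdivision of the normal fan of the Minkowski sum of all the $\Pol_S$. Every $h_{\Pol_S}$ is $G$-linear. By (F1), $G$ is the normal fan of a polytope $W$, and we may assume $0\in\inte W$. Let the rows of $A_L$ be the generators $a_v^T$ of $G$. They depend only on $n$ and $\varepsilon$.

For $x_0\in\X$, let $S$ consist of the points of $Z$ within $\varepsilon/2$ of $\U_\varepsilon(x_0)$; it is empty if that set is empty. At $x=x_0$,
\[
\U_\varepsilon(x)\subseteq\inte\conv S,\qquad S\subseteq\inte\U(x).
\]
Both inclusions persist near $x_0$, by the closed graph and by \eqref{eq:int}. Take a smooth partition of unity $\zeta_k$ subordinate to these neighborhoods, with corresponding sets $S_k$. Put $\Pol(x)=\sum_k\zeta_k(x)\Pol_{S_k}$. Then $\Pol(x)$ contains $\{0\}\cup\U_\varepsilon(x)$. It lies in $\inte\U(x)$ for $x\in\X^\circ$, and it equals $\{0\}$ at the other states.

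As in the construction of $\bar t$ in Appendix~\ref{app:main}, \eqref{eq:cutoff} gives a smooth $t\ge0$, positive exactly on $\X^\circ$, with $\Pol(x)+t(x)W\subseteq\U(x)$. Define the smooth functions
\[
[b_L(x)]_v=\sum_k\zeta_k(x)h_{\Pol_{S_k}}(a_v)+t(x)h_W(a_v).
\]
On $\X^\circ$, the function $h_{\Pol(x)}+t(x)h_W$ is strictly convex on $G$. By \eqref{eq:poly}, $\U_L(x)=\Pol(x)+t(x)W$, and LICQ holds at all its points. Outside $\X^\circ$, we have $b_L(x)=0$ and $\U_L(x)=\{0\}$. \qed

\end{document}
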